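# In-Context Reinforcement Learning with Finite Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frozen sequence model that learns a task in context can use only what remains in its window. We determine the cost of this restriction in episodic Markov decision processes with $S$ states, $A$ actions, horizon $H$ and total reward at most one. Among agents that see only their last $W$ episodes, the minimax long-run regret per episode is, up to universal constants,

$$\min\left\{1,\ \frac1W\left(1+\frac{SH\log A}{H\log A+\log(1+W/S)}\right)\right\}.$$

Thus a window of $\Theta(S/\varepsilon)$ episodes is necessary and sufficient for small regret $\varepsilon\ge A^{-H}$. Our agent occasionally gives up an episode in order to write what it knows into its own actions. Agents that only imitate optimal experts need $\Omega(SH/\varepsilon)$ episodes of context. Over $K$ episodes, we obtain regret $\tilde O(\sqrt{H^3SAK}+SK/W)$. This bound rests on a learner with $\sqrt K$ regret that uses only $\tilde O(SH)$ bits of memory.

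## 1 Introduction

Regret bounds in reinforcement learning (RL) usually take for granted that the learner can keep what it has learned. In-context RL does not offer this guarantee. A pretrained sequence model is placed in a new environment with its weights frozen, and it improves by reading its recent episodes (Laskin et al., 2023; Lee et al., 2023). Once the window is full, each new episode pushes out an old one.

Existing theory suggests two very different prices for this forgetting. Guarantees for in-context RL keep the whole history in the context (Lee et al., 2023; Lin et al., 2024). Restarting an optimal algorithm of this kind every $W$ episodes gives regret about $\sqrt{HSA/W}$ per episode. In a two-armed bandit, however, an agent can use its pattern of pulls as memory and do far better than the observations in its window would allow (Geiger et al., 2021). Geiger et al. leave the extension to richer tasks open.

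We determine the minimax answer for tabular Markov decision processes (MDPs). Knowledge about a frequently visited state is refreshed whenever the agent acts there. Knowledge about a rare state expires unless the agent repeats it elsewhere, and repeating it costs reward. ***Up to a logarithmic factor that we identify, the optimal price of a window of $W$ episodes is $S/W$ per episode, for every horizon and number of actions.***

The paper has three main results.

1. We prove a lower bound for every finite-window agent by relating the information in its window to its regret. The same argument gives a stronger bound for agents that imitate optimal experts.
2. We match the lower bound up to universal constants, by simulating a finite-memory learner through the content and timing of a few sacrificed episodes.
3. We give a learner with $\tilde O(\sqrt{H^3SAK})$ regret and $\tilde O(SH)$ bits of memory. With it, the optimal rate is reached, up to logarithms, after polynomially many episodes.

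## 2 Related Work

Robbins (1956) asked how well a two-armed bandit can be played when each choice depends only on the last few rounds. Isbell (1959), Smith and Pyke (1965) and Samuels (1968) improved his rule, and Cover and Hellman (1970) treated general finite-state memory. Geiger et al. (2021) store a confidence level in a cyclic pattern of pulls. Assuming a conjecture on Gray codes, they obtain error doubly exponentially small in the window length for a fixed pair of hypotheses. The idea of using actions as memory belongs to this literature and to the theory of games with bounded recall (Lehrer, 1988). Signalling through the timing of rare, costly symbols is pulse-position modulation (see Verdú, 1990). We know of no earlier minimax characterization for finite-window learning in MDPs.

Finite-window policies are near-optimal in partially observed problems whose filters forget the distant past (Kara and Yüksel, 2022; Golowich et al., 2023). Those results do not cover our setting, where the hidden task never changes and an old observation may be the only evidence about part of it.

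With unrestricted memory, the minimax regret in our normalization is $\tilde\Theta(\sqrt{HSAK})$, under mild conditions on the problem size (Domingues et al., 2021; Zhang et al., 2024). Standard model-free algorithms store order $SAH$ numbers (Jin et al., 2018; Zhang et al., 2020). Our learner follows V-learning (Jin et al., 2021) in running a bandit routine at each state. It uses the stage schedule of Zhang et al. (2020), which Mao et al. (2022) also combined with V-learning. The new component is the bandit routine. Constant-space routines are known for stochastic rewards (Liau et al., 2018), but our rewards depend on value estimates that change adaptively.

## 3 The Forgetting Effect in Finite-Window Agents

An episodic MDP has $S\ge3$ states, actions $[A]=\{1,\dots,A\}$ with $A\ge2$, horizon $H\ge2$ and a fixed initial state. At step $h$, the reward and next state $(R_h,s_{h+1})$ are drawn from an unknown kernel $P_h(\cdot\mid s_h,a_h)$. A *policy* assigns an action to each pair $(h,s)$. Rewards are nonnegative, and under every policy their sum is at most one almost surely. We write $V_h^*$ for the optimal value function, with $V^*_{H+1}=0$, and $V^*$ for the optimal value of an episode. The regret over $K$ episodes is

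$$\mathrm{Reg}_K=KV^*-\mathbb E\sum_{k=1}^K\sum_{h=1}^H R_h^k .$$

A **$W$-window agent** is a fixed map from contexts to distributions over actions. In episode $k$, the context consists of the previous $\min(W,k-1)$ episodes, called the *window*, and the current partial episode. It includes states, actions and rewards. The agent has no other memory and no clock. We study

$$\rho(W)=\inf_{\text{agent}}\ \sup_{\text{MDP}}\ \limsup_{K\to\infty}\frac{\mathrm{Reg}_K}{K},
\qquad
\mathcal R(K,W)=\inf_{\text{agent}}\ \sup_{\text{MDP}}\ \mathrm{Reg}_K .$$

The agent may depend on $S,A,H,W$, and in the second definition also on $K$. Throughout, $\log$ has base two, $c$ and $C$ denote positive universal constants, and

$$b=H\log A,\qquad \ell=\log(1+W/S),\qquad \kappa=1+\frac{Sb}{b+\ell}.$$

The following example shows the difficulty and will supply our lower bounds.

**Problem 3.1 (Quiz Corridor).** The states are a corridor, where each episode starts, an absorbing pit, and $S-2$ quiz states. A *quiz* is a pair consisting of a quiz state and a step in $\{2,\dots,H\}$. There are $d=(S-2)(H-1)$ quizzes, with hidden answers $\theta\in[A]^d$. The correct action is $1$ in the corridor and $\theta_i$ at quiz $i$. The pit has no correct action.

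An incorrect action leads to the pit. A correct action at a step $h<H$ leads to each quiz state with probability $p\le1/(2d)$, and to the corridor otherwise. A correct action at step $H$ earns reward one. All other rewards are zero.

Here $V^*=1$, so the regret is the expected number of failed episodes.

**Observation 1: The Full History Makes the Problem Easy.** An agent that never repeats a wrong answer fails at most $d(A-1)$ times in its life.

**Observation 2: Answers Expire.** If $p$ is a small multiple of $1/W$, most quizzes are absent from any given window. The agent nevertheless meets order $SH/W$ quizzes per episode.

**Observation 3: A Sacrificed Episode Preserves Many Answers.** The agent can enter the pit at once and recite $H-1$ answers with its remaining actions. Doing so $S-2$ times records all of $\theta$.

## 4 An Information-Theoretic Perspective on Forgetting

### 4.1 Truncation Turns Actions into Evidence

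Given the full history, an agent's next action says nothing more about the task. It is an intervention, in the terminology of Ortega et al. (2021). Truncation changes this. An action in the window was chosen using data that may since have been deleted, so it can carry information found nowhere else. The next result bounds that information by the reward spent on it.

In Problem 3.1, draw $\theta$ uniformly. Let $X_k$ be the window at the start of episode $k$, and let $\mathcal W_k$ be its set of episode indices. Let $\varepsilon_k$ be the probability that episode $k$ fails.

**Proposition 4.1.** *For every agent and every $k$, there is a randomized estimator $\hat\theta$ based on $X_k$ whose average error $\delta_k=\frac1d\sum_i\Pr(\hat\theta_i\ne\theta_i)$ satisfies*

$$\varepsilon_k\ge \frac{pd}{2}\,\delta_k. \tag{1}$$

*Moreover, with $\varphi(x)=x\,(2b+\log(e/x))$ and $\varphi(0)=0$,*

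$$I(\theta;X_k)\le Wpd\log A+\sum_{j\in\mathcal W_k}\varphi(\varepsilon_j). \tag{2}$$

The first term in (2) counts answers that appear in the window naturally. The second counts what failed episodes can convey through their content and timing.

### 4.2 Every Finite-Window Agent Pays for Its Memory

By (1), low regret requires an informative window. By (2), an informative window requires regret.

**Theorem 4.2 (Lower Bound).** *For all $K,W\ge1$,*

$$\mathcal R(K,W)\ge cK\min\{1,\kappa/W\},
\qquad
\rho(W)\ge c\min\{1,\kappa/W\}.$$

*Both bounds hold even if the agent is told the episode number.*

A common way to train in-context agents is to predict the action of an expert who knows the task (Lee et al., 2023). In Problem 3.1, let the expert for $\theta$ play the correct action, and play action $1$ in the pit. Call an agent an *imitator* if its action distribution is always a mixture of these experts' actions at the current step and state. The mixture weights may depend arbitrarily on the context. This includes every posterior over the expert's action, whether it is based on off-policy or on-policy contexts.

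**Corollary 4.3 (Lower Bound for Imitators).** *For a suitable $p$, every imitator has $\mathrm{Reg}_K\ge cK\min\{1,SH/W\}$ on some instance of Problem 3.1.*

The experts have no need to remember, so they never demonstrate Observation 3. We now show that an agent which does use it can attain the bound of Theorem 4.2 in every MDP.

## 5 A Rehearsal Solution to Forgetting

### 5.1 Writing a Learner's Memory into Its Actions

**Definition 5.1.** A *$B$-bit learner* has at most $2^B$ memory states, including a fixed initial one. Each memory state specifies a policy. After an episode, the next memory state is a deterministic function of the current one and that episode.

**Proposition 5.2 (Rehearsal).** *Let $f\ge1$ be an integer with $W\ge50f$, and put $q=\lfloor W/(50f)\rfloor$. If $(qA^{H-1})^f\ge2^B$, then for every $B$-bit learner $\mathcal L$ there is a $W$-window agent such that, for all MDPs and all $K$,*

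$$\mathrm{Reg}_K\le5\,\mathrm{Reg}_K(\mathcal L)+3f+\frac{30fK}{W}.$$

The agent repeatedly writes the learner's memory into $f$ sacrificed episodes. Each has $q$ possible positions and $A^{H-1}$ possible contents. Two more episodes mark the start of the message, so no clock is needed. The price of the window is therefore governed by the size of the learner's memory.

### 5.2 Learning with a Few Bits per State

A table of $Q$-values is too large to rehearse, by a factor of about $A$. We avoid it with a bandit routine that keeps statistics for one arm at a time. Fix $K$ and set

$$\iota=\lceil2\ln(SAHK)\rceil,\qquad \beta=700\,\iota^{3/2}\sqrt A .$$

**The routine Sweep.** Maintain a ceiling $U$ and a scale $\Delta$, both initially one. Each sweep starts at arm $1$ with deficit zero and repeats the following steps.

1. Pull the current arm, observe $Y\in[0,1]$, and add $U-2\Delta-Y$ to the deficit.
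2. If the deficit exceeds $\iota/\Delta$, drop the arm and move to the next one with deficit zero.
3. If arm $A$ was dropped, the sweep *fails*: set $U\leftarrow U-\Delta$ and then $\Delta\leftarrow1$. Otherwise, if the sweep has lasted $A\iota/\Delta^2$ rounds, it *passes*: set $\Delta\leftarrow\Delta/2$. After a failure or a pass, start a new sweep.

The guarantee is deterministic and constrains only one arm.

**Lemma 5.3.** *Run Sweep for $n\le K$ rounds. Suppose there are an arm $a^*$ and a number $v\in[0,1]$ such that every $m$ consecutive rounds in which $a^*$ is pulled have total reward at least $mv-\sqrt{m\iota}$. Then $\sum_{t\le n}Y_t\ge nv-\beta\sqrt n$.*

**The learner.** For each $(h,s)$, keep a value $V_h(s)$, initially one, and a copy of Sweep. Put $V_{H+1}=0$. The policy plays the current arm of each copy. After an episode, the copy at $(h,s_h)$ receives

$$Y_h=\min\{1,\ R_h+V_{h+1}(s_{h+1})\},$$

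computed with the values from the start of the episode.

The visits to each $(h,s)$ are divided into *stages* of lengths $n_1=H$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$. When a stage of length $n$ ends with average feedback $\bar Y$, restart that copy of Sweep and set

$$V_h(s)\leftarrow\min\{1,\ \bar Y+\beta/\sqrt n\}.$$

All feedback and values are rounded up to multiples of $\eta=2^{-\lceil\log(2K)\rceil}$.

**Theorem 5.4 (Low-Memory RL).** *Over $K$ episodes, this is an $O(SH\iota)$-bit learner with $\mathrm{Reg}_K\le C\iota^2\sqrt{H^3SAK}$.*

Up to logarithms, this is the regret bound of Q-learning with Hoeffding bonuses (Jin et al., 2018), using only the space needed to store one policy.

### 5.3 The Optimal Price of a Finite Window

These pieces give our main theorem.

**Theorem 5.5 (Minimax Regret with a Finite Window).** *For all $S\ge3$, $A,H\ge2$ and $K,W\ge1$,*

$$c\min\{1,\kappa/W\}\ \le\ \rho(W)\ \le\ C\min\{1,\kappa/W\}, \tag{3}$$

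$$cK\min\{1,\kappa/W\}\ \le\ \mathcal R(K,W)\ \le\ C\left(\iota^2\sqrt{H^3SAK}+\frac{\iota SK}{W}\right). \tag{4}$$

The quantity $\kappa$ is, up to constants, the number of episodes needed to write down a policy. A policy has $Sb$ bits, and a sacrificed episode carries about $b$ bits in its actions and $\ell$ bits in its timing.

The upper bound in (3) uses exhaustive search and so learns slowly. Inequality (4) gives the same rate, up to logarithms, once $K\ge H^3AW^2/S$. It also shows that for fixed $H$ and large $K$, the shortest window allowing regret $\tilde O(\sqrt{SAK})$ has length $\tilde\Theta(\sqrt{SK/A})$.

**Corollary 5.6 (Context Length).** *For $\varepsilon$ below a universal constant, the least $W$ with $\rho(W)\le\varepsilon$ is*

$$\Theta\!\left(\frac1\varepsilon\left(1+\frac{SH\log A}{H\log A+\log(1/\varepsilon)}\right)\right).$$

*In particular, it is $\Theta(S/\varepsilon)$ when $\varepsilon\ge A^{-H}$.*

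All proofs are in Appendix A.

## 6 Conclusion

We have determined, up to universal constants, the minimax long-run regret of finite-window agents in episodic tabular MDPs. It is the cost of writing one policy into each window. Agents that only imitate informed experts need a window longer by a factor of order at least $H$.

Two questions remain. The statistical term in (4) exceeds the unrestricted minimax rate by a factor of $H$, up to logarithms, and we do not know whether it can be improved while keeping the term $SK/W$. Our upper bounds also allow any function of the context, so they do not show that a particular architecture or training method will discover rehearsal.

## A Proofs

We write $\mathrm{Ent}$ for Shannon entropy in bits and $h_2$ for binary entropy. Note that $b\ge2$.

### Proof of Proposition 4.1

For each episode $j$, draw in advance an *itinerary* $Z_j$. It specifies, independently for each step $2,\dots,H$, the state the agent will occupy if it is not in the pit. Each quiz state has probability $p$, and the corridor has the remaining probability. The itineraries are independent of each other and of $\theta$. The number $Q_j$ of quizzes in $Z_j$ has mean $pd$.

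**Inequality (1).** For quiz $i$, consider the partial episode that stays in the corridor, playing action $1$, until it arrives at $i$. Draw $\hat\theta_i$ from the agent's action distribution given $X_k$ and this partial episode.

The itinerary $Z_k$ is independent of $(\theta,X_k)$. Its first quiz is $i$ with probability at least $p(1-pd)\ge p/2$. On that event, success requires producing the partial episode above and then playing $\theta_i$. The conditional probability of failure is therefore at least $\Pr(\hat\theta_i\ne\theta_i)$. Summing over these disjoint events gives (1).

**Inequality (2).** Let $\tau_j$ denote episode $j$, and let $Z=(Z_j)_{j\in\mathcal W_k}$. Since $Z$ is independent of $\theta$,

$$I(\theta;X_k)\le I(\theta;X_k\mid Z)\le\sum_{j\in\mathcal W_k}\mathrm{Ent}(\tau_j\mid Z_j). \tag{5}$$

Given $Z_j$, a successful episode is determined by its actions at the quizzes, so it has at most $A^{Q_j}$ possible values. A failed episode is determined by its actions and the step of its first incorrect action, so it has at most $HA^H\le2^{2b}$ possible values. Revealing first whether the episode failed gives

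$$\mathrm{Ent}(\tau_j\mid Z_j)\le h_2(\varepsilon_j)+2b\,\varepsilon_j+pd\log A.$$

Now use $h_2(x)\le x\log(e/x)$. ∎

### Proof of Theorem 4.2

Fix an agent and $K$, and let $x=\frac1K\sum_{k\le K}\varepsilon_k$. This is $\mathrm{Reg}_K/K$ averaged over $\theta$. Each episode belongs to at most $W$ windows. We use two choices of $p$.

**First choice: $p=1/(12\max\{W,d\})$.** If $\delta_k\le1/10$, then Fano's inequality and concavity give

$$\mathrm{Ent}(\theta\mid X_k)\le d\,\big(h_2(\delta_k)+\delta_k\log A\big)\le\tfrac23d\log A .$$

Hence

$$\delta_k\le\tfrac1{10}\quad\Longrightarrow\quad I(\theta;X_k)\ge\tfrac13d\log A. \tag{6}$$

Since $Wp\le1/12$, Proposition 4.1 shows that every $k$ satisfies

$$\varepsilon_k\ge\frac{pd}{20}
\qquad\text{or}\qquad
\sum_{j\in\mathcal W_k}\varphi(\varepsilon_j)\ge\frac{d\log A}{4}.$$

If the first alternative holds for at least half of the $k\le K$, then $x\ge\min\{1,d/W\}/480$. Since $d\ge SH/6$, this is at least $c\min\{1,S/W\}$.

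Otherwise the second holds for at least half of them. Summing over $k$ and using concavity of $\varphi$ gives

$$\varphi(x)\ge\frac{d\log A}{8W}\ge\frac{Sb}{48W}. \tag{7}$$

On $(0,1]$ we have $x\log(e/x)\le2\sqrt x$, so $\varphi(x)\le3b\sqrt x$. Thus (7) gives $\sqrt x\ge S/(144W)$, and so $\log(e/x)\le16+2\ell$. It follows that $\varphi(x)\le10x(b+\ell)$. Applying (7) again yields $x\ge Sb/(480W(b+\ell))$.

In both cases,

$$x\ge c\min\left\{1,\frac{Sb}{W(b+\ell)}\right\}. \tag{8}$$

**Second choice: $p=1/(4Wd)$.** Call $X_k$ *idle* if all its episodes stay in the corridor and succeed. For each $k$ there is exactly one idle window, and

$$\Pr(X_k\text{ is not idle})\le Wpd+\sum_{j\in\mathcal W_k}\varepsilon_j=\tfrac14+\sum_{j\in\mathcal W_k}\varepsilon_j .$$

An estimate computed from the fixed idle window equals $\theta_i$ with probability $1/A\le1/2$. Therefore $\Pr(\hat\theta_i=\theta_i)\le\frac12+\Pr(X_k\text{ is not idle})$, and (1) gives

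$$\varepsilon_k\ge\frac1{8W}\Big(\frac14-\sum_{j\in\mathcal W_k}\varepsilon_j\Big).$$

Averaging over $k$ gives $x\ge1/(32W)-x/8$, so $x\ge1/(36W)$.

The larger of this bound and (8) is at least $c\min\{1,\kappa/W\}$. Both families of MDPs are finite and independent of $K$, so the maximum over them commutes with $\limsup_K$. This proves both claims. We never used that the agent applies the same map in different episodes, so the claims also hold with a clock. ∎

### Proof of Corollary 4.3

Take $p=1/(12\max\{W,d\})$. An imitator plays action $1$ in the corridor and in the pit. Given $Z_j$, its episode is determined by the action at each quiz it reaches and whether that action was correct. There are at most $(2A)^{Q_j}$ possibilities. By (5),

$$I(\theta;X_k)\le2Wpd\log A\le\tfrac16d\log A.$$

By (6), $\delta_k>1/10$ for every $k$. Then (1) gives $\varepsilon_k\ge\min\{1,d/W\}/240$, and $d\ge SH/6$. ∎

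### Proof of Proposition 5.2

We first describe a behavior and then show that it is a function of the context.

**Slots.** Divide the episodes into *slots* of five. In each slot, play the learner's current policy five times. At the end of the slot, update the learner using the first of the five episodes.

A slot may be *marked* with a word in $[A]^{H-1}$. In that case its third episode is replaced. The replacement begins with the cyclic successor of the policy's first action, and its remaining actions spell the word.

Call an episode a *spike* if its first action differs from the first actions of both neighboring episodes. The initial state is fixed, so episodes 1, 2, 4 and 5 of a slot have the same first action. The spikes are therefore exactly the third episodes of marked slots.

**Frames.** Group the slots into *frames*. A frame begins with a header, consisting of two slots marked with a fixed word and one unmarked slot. It continues with $f$ fields of $q+1$ slots each. In each field exactly one slot is marked, and it is among the first $q$.

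The positions and words of these $f$ marks can encode $(qA^{H-1})^f\ge2^B$ messages. Each frame encodes the learner's memory state at the start of that frame. A frame has $n=5(3+f(q+1))$ episodes, and

$$W/10\le n\le25fq\le W/2.$$

**Decoding.** If the window has fewer than $W$ episodes, it is the entire history and the agent can replay it. Otherwise, since $W\ge2n$, the window contains the last completed frame and everything after it.

Two spikes at distance five occur only in a header. At least one such pair is visible together with its neighbors. Frames have fixed length, so any such pair determines all frame and slot boundaries.

The agent reads the memory state encoded in the last completed frame. It then replays the learner's updates from the start of that frame. This recovers the memory state at the start of the current frame, which determines the current marks. It also recovers the memory state at the start of the current slot, which determines the policy. Thus the context determines the next action. On contexts that never arise, define the agent arbitrarily.

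**Regret.** From slot to slot, the memory evolves exactly as when $\mathcal L$ runs alone. The episodes that are not spikes therefore contribute at most $5\,\mathrm{Reg}_{\lceil K/5\rceil}(\mathcal L)\le5\,\mathrm{Reg}_K(\mathcal L)$. At most $1+10K/W$ frames begin. Each has $f+2\le3f$ spikes, and each spike costs at most one. ∎

### Proof of Lemma 5.3

Suppose $v\ge U-\Delta$ during a sweep. After $m$ pulls, the deficit of $a^*$ is at most $\sqrt{m\iota}-m\Delta\le\iota/(4\Delta)$, so $a^*$ is not dropped. A sweep can therefore fail only when $v<U-\Delta$. Consequently, the gap $g=U-v$ is nonincreasing and stays in $[0,1]$.

Call $\sum(v-Y_t)$ over a set of rounds its *shortfall*. Consider a sweep at scale $\Delta$, possibly unfinished, with $m\le A\iota/\Delta^2$ rounds. Each arm's final deficit is at most $\iota/\Delta+1$. The sweep's shortfall is therefore at most

$$A(\iota/\Delta+1)+m(2\Delta-g)\le4A\iota/\Delta-mg.$$

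Split the run into *epochs* ending at failed sweeps, with a possibly unfinished last epoch. Within an epoch, $g$ is constant and the scales are $1,\frac12,\dots,\Delta$. An epoch with $m$ rounds and last scale $\Delta$ has shortfall at most

$$8A\iota/\Delta-mg. \tag{9}$$

If $\Delta<1$, the epoch contains a passed sweep at scale $2\Delta$, so

$$m\ge A\iota/(4\Delta^2). \tag{10}$$

In that case (9) is at most $16\sqrt{A\iota m}$. If $\Delta=1$, then $m\le A\iota$ and the shortfall is at most $m\le\sqrt{A\iota m}$. So every epoch has shortfall at most $16\sqrt{A\iota n}$.

It remains to count completed epochs with positive shortfall. A sweep at scale one cannot fail, so (10) applies to each of them. By (9) and (10), positive shortfall implies $g<32\Delta$. The failure then replaces $g$ by $g-\Delta\le\frac{31}{32}g$. Also, just before the failure, $g>\Delta\ge1/(2\sqrt n)$ by (10).

There are therefore at most $1+32\ln(2\sqrt n)\le40\iota$ such epochs. Including the unfinished epoch, the total shortfall is at most $41\iota\cdot16\sqrt{A\iota n}\le\beta\sqrt n$. ∎

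### Proof of Theorem 5.4

**Memory.** For each $(h,s)$, the learner stores its value, the stage length, the number of visits and the total feedback in the current stage, and the state of Sweep. The latter consists of $U$, $\Delta$, an arm, a deficit and a round counter.

Within $K$ rounds, $\Delta\ge1/(2\sqrt K)\ge\eta$. Also $U>0$ always, since dropping an arm requires $U>2\Delta$. Every stored number is thus a multiple of $\eta$ of magnitude $O(K+H+A)$, and takes $O(\iota)$ bits. Updates that could occur only after episode $K$ may be defined arbitrarily.

**Optimism.** We consider only pairs $(h,s)$ that some policy reaches with positive probability. At such a pair, for every action,

$$0\le R_h+V^*_{h+1}(s_{h+1})\le1\quad\text{almost surely}. \tag{11}$$

Indeed, a policy can reach the pair, take the action and continue optimally, and its total reward is at most one.

Fix an optimal action $a^*$ at each pair. Over successive plays of $(h,s,a^*)$, the quantities in (11) are i.i.d. with mean $V_h^*(s)$. Let $\mathcal E$ be the event that, for every pair, every $m$ consecutive terms among the first $K$ have sum at least $mV_h^*(s)-\sqrt{m\iota}$. Hoeffding's inequality gives

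$$\Pr(\mathcal E^c)\le SHK^2e^{-2\iota}\le1/K.$$

Let $V^k$ denote the values at the start of episode $k$. On $\mathcal E$, we claim that $V_h^k(s)\ge V_h^*(s)$ for all $k,h,s$. This holds initially. If it holds through episode $k$, then by (11) all feedback through that episode satisfies $Y_h\ge R_h+V_{h+1}^*(s_{h+1})$. Lemma 5.3 then applies with $v=V_h^*(s)$ to every stage, finished or not. For a stage $\sigma$ of $(h,s)$ with $n_\sigma$ visits so far, it gives

$$G_\sigma:=\sum_{j\in\sigma}\big(Y_h^j-V_h^*(s)\big)+\beta\sqrt{n_\sigma}\ \ge\ 0. \tag{12}$$

Any value updated after episode $k$ is therefore at least $V_h^*(s)$, which completes the induction.

**Regret.** Define

$$D_h=\sum_{k=1}^K(V_h^k-V_h^*)(s_h^k),\qquad
\Gamma_h=\sum_{k=1}^K\big(V_h^*(s_h^k)-R_h^k-V_{h+1}^*(s_{h+1}^k)\big).$$

Then $D_{H+1}=0$ and $\mathrm{Reg}_K=\sum_h\mathbb E\Gamma_h$. The Bellman optimality equation gives $\mathbb E\Gamma_h\ge0$.

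Put $\lambda=1+1/H$, work on $\mathcal E$, and evaluate (12) after episode $K$. The value produced by a completed stage $\sigma$ exceeds $V_h^*(s)$ by at most $G_\sigma/n_\sigma+\eta$. It enters $D_h$ at most $\lambda n_\sigma$ times. First stages contribute at most $SH$ to $D_h$. Since every $G_\sigma\ge0$ and $\eta K\le1$,

$$D_h\le SH+1+\lambda\sum_\sigma G_\sigma,$$

where the sum is over all stages at step $h$.

Stage lengths grow by a factor of at least $1+1/(2H)$, so each pair has at most $J=O(H\iota)$ stages. By the definition of $Y_h$ and Cauchy–Schwarz,

$$\sum_\sigma G_\sigma\le D_{h+1}-\Gamma_h+1+\beta\sqrt{SJK}.$$

Off $\mathcal E$, we still have $|D_h|,|\Gamma_h|\le K$. Combining the last two displays and taking expectations gives

$$\mathbb ED_h+\lambda\,\mathbb E\Gamma_h\le\lambda\,\mathbb ED_{h+1}+SH+8+2\beta\sqrt{SJK}.$$

Multiply by $\lambda^{h-1}\in[1,e]$ and sum over $h$. The $D$ terms telescope, and $\mathbb ED_1\ge-1$ by optimism. Hence

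$$\mathrm{Reg}_K\le1+eH\big(SH+8+2\beta\sqrt{SJK}\big)=O\big(H^2S+\iota^2\sqrt{H^3SAK}\big).$$

If $K\ge HS$, then $H^2S\le\sqrt{H^3SK}$. If $K<HS$, the trivial bound $\mathrm{Reg}_K\le K\le\sqrt{HSK}$ suffices. ∎

### Proof of Theorem 5.5

The lower bounds are Theorem 4.2.

**Upper bound in (3).** There are $N=2^{Sb}$ policies. Consider the learner that plays each for $n_0=\lceil W^2\ln(2NW)\rceil$ episodes, rounding each return down to a multiple of $1/W$. It remembers the policy with the largest total so far. When the search ends, it plays that policy forever.

By Hoeffding's inequality, with probability at least $1-1/W$ all $N$ unrounded sample means are within $1/W$ of their expectations. The selected policy is then within $3/W$ of optimal. The learner's long-run regret per episode is thus at most $4/W$.

It stores two policies, two totals, a counter and a flag. Since $\log W\le\log S+\ell$, its memory satisfies $B\le C_1(Sb+\ell)$ for a universal $C_1\ge1$.

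Set $f=\lceil2C_1\kappa\rceil$. Since $\kappa\le2S$, we have $f\le5C_1S$. If $W\ge C_2S$ for a sufficiently large universal $C_2$, then $W\ge50f$ and

$$q\ge\frac{W}{500C_1S}\ge\sqrt{1+W/S}.$$

Using also $H-1\ge H/2$, we get

$$f\log(qA^{H-1})\ge\frac f2(b+\ell)\ge C_1(b+\ell+Sb)\ge B.$$

Proposition 5.2 gives $\rho(W)\le(20+30f)/W=O(\kappa/W)$. If instead $W<C_2S$, then $\ell=O(1)$ and $\kappa/W\ge c$. Together with the trivial bound $\rho(W)\le1$, this proves (3).

**Upper bound in (4).** Take the learner of Theorem 5.4, with $B=O(SH\iota)$, and set $f=\lceil B/(H-1)\rceil=O(S\iota)$.

If $W<50f$, then $\mathrm{Reg}_K\le K\le50fK/W$ for any agent. If $K<S$, then $\mathrm{Reg}_K\le\sqrt{SK}$ for any agent. In the remaining case, Proposition 5.2 applies because $A^{(H-1)f}\ge2^B$. Its additive term $3f$ is $O(\iota\sqrt{SK})$, and (4) follows. ∎

### Proof of Corollary 5.6

Let $u=\log(1/\varepsilon)\ge1$ and $\kappa_\varepsilon=1+Sb/(b+u)$. Then $S/(1+u)\le\kappa_\varepsilon\le2S$.

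If $W\ge\kappa_\varepsilon/\varepsilon$, then $\ell\ge u-\log(1+u)\ge u/2-1$. Hence $b+\ell\ge(b+u)/2$ and $\kappa\le2\kappa_\varepsilon$. By (3), $\rho(W)\le\varepsilon$ once $W$ exceeds a large constant multiple of $\kappa_\varepsilon/\varepsilon$.

If $W\le\kappa_\varepsilon/\varepsilon$, then $\ell\le u+2$, so $\kappa\ge\kappa_\varepsilon/2$. For $\varepsilon$ below the constant $c$ in (3), it follows that $\rho(W)>\varepsilon$ whenever $W$ is below a small constant multiple of $\kappa_\varepsilon/\varepsilon$.

Finally, $\varepsilon\ge A^{-H}$ means $u\le b$, in which case $\kappa_\varepsilon=\Theta(S)$. ∎
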